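\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathcal{E}}

\title{On the Spectral Cost of Restricted Communication\\ in Graph Disaggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph disaggregation splits the vertices of a graph so that products with its Laplacian need less communication between processors. We study what this saving costs spectrally. We consider disaggregations that keep each of the $m$ edges once, spread these edges evenly over $p$ processors, and let each processor communicate with at most $\Delta$ others. The local graphs and their weights are arbitrary, $p$ and $\Delta$ exceed absolute constants, and the graph is large compared with $p$. For a random power law graph with exponent above two and minimum degree at least three, we prove that the best attainable normalized algebraic connectivity has order $(\log_\Delta p)^{-2}$ and the best Cheeger constant has order $(\log_\Delta p)^{-1}$. Both have order one for the original graph. We then consider the total internal weight needed for the $(1+\epsilon)$ preconditioning estimate of Hu, Urschel, and Zikatanov, or for $(1+\epsilon)$-accurate eigenvalues of their scaled operator. For a random $d$-regular graph with $p/d^2$ at least a fixed power of $\Delta$, and for small $\epsilon$, this weight has order $\epsilon^{-1}m\log_\Delta^2(p/d^2)$. For $d\ge\sqrt p$, weight $O(m/\epsilon)$ suffices for every simple connected $d$-regular graph, even with bounded $\Delta$.
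\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C50; 05C80; 65F08; 65Y05; 68R10

\section{Introduction}

Large networks with a power law degree distribution are difficult to partition. When the Laplacian of such a graph is distributed over many processors, one matrix-vector product may require almost every processor to exchange data with almost every other. Kuhlemann and Vassilevski \cite{KV} proposed graph disaggregation to improve this communication pattern. A vertex is replaced by a connected graph of copies, its edges are shared among the copies, and different copies may be stored on different processors.

Hu, Urschel, and Zikatanov \cite{HUZ} analyzed the effect on the spectrum. They showed that disaggregation cannot increase the algebraic connectivity or its normalized version, and they bounded the Cheeger constant. They also introduced a scaled operator whose eigenvalues interlace those of the original Laplacian. This operator gives a preconditioner with condition number at most $1+\epsilon$ once the internal edges are heavy enough.

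The processors play no role in that analysis, and without them disaggregation is cheap. Replacing each vertex by an expander changes the normalized algebraic connectivity by only a constant factor, and internal weights of order $1/\epsilon$ then suffice; see \cite{RVW,LPS}, and \cite{LV} for a recent use. These constructions do not limit which processors must communicate. We ask how far the results of \cite{HUZ} can be improved when the original edges are spread evenly over $p$ processors, each of which communicates with at most $\Delta$ others.

The closest earlier lower bounds concern maps that send each vertex to a single point of a network. Counting shows that such a map, if balanced, stretches many edges of a random regular graph to length of order $\log_\Delta p$. Arguments of this kind appear in the study of universal parallel computers \cite{MadH} and of nonlinear spectral gaps \cite{MN,DR}; see especially Altschuler, Dodos, Tikhomirov, and Tyros \cite[Proposition~3.6]{ADTT}. They do not answer our question. A disaggregated vertex may be present on many processors, and its copies may be joined so weakly that the distances between them hardly matter. Our constructions show that, for large degrees, this freedom can remove the logarithmic cost entirely.

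Throughout, the original graph is unweighted, each edge is kept once, and the number $m$ of edges is at least $p^3$ times the maximum degree. First, we bound the normalized algebraic connectivity and the Cheeger constant of every admissible disaggregation of a random graph with given degrees (Theorem~\ref{thm:gap}). For power law degrees with exponent above two, the bounds are $O((\log_\Delta p)^{-2})$ and $O((\log_\Delta p)^{-1})$. Next, we show that on a random $d$-regular graph the preconditioning estimate of \cite{HUZ} requires total internal weight $\Omega(\epsilon^{-1}m\log^2_\Delta(p/d^2))$, provided that $p\ge\Delta^{36}d^2$ and $\epsilon$ is small (Theorem~\ref{thm:weight}). The same holds for approximation of the eigenvalues. Finally, for $\Delta$ above an absolute constant, we construct disaggregations that attain these three bounds (Theorem~\ref{thm:layout}). A second construction shows that the dependence of Theorem~\ref{thm:gap} on the degrees is also sharp for a wide range of random regular graphs (Theorem~\ref{thm:own}). Corollary~\ref{cor:main} collects the two-sided results.

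\section{Disaggregation on a Processor Network}

Let $G=(V,E)$ be an unweighted graph with $n$ vertices, $m$ edges, degrees $d_v\ge1$, and Laplacian $A$. Loops and parallel edges are allowed unless $G$ is called simple, and a loop counts twice in a degree. We call the $2m$ ends of edges \emph{ports}, and write $v(a)$ for the vertex of a port $a$.

A \emph{disaggregation} $G_D$ replaces each vertex $v$ by a connected graph with positive weights on a finite set $V_v$ of \emph{copies}, and attaches each port of $v$ to one of these copies. The edges of $G$ become the \emph{external} edges of $G_D$ and keep weight one. The other edges are \emph{internal}, and $W$ denotes their total weight. We write $A_D$ for the Laplacian of $G_D$, $\deg(z)$ for a weighted degree, and $\vol(S)=\sum_{z\in S}\deg(z)$. The eigenvalues of a normalized Laplacian are $\nu_1\le\nu_2\le\cdots$. The Cheeger constant $h$ is the minimum, over nonempty proper sets $S$, of the weight leaving $S$ divided by $\min(\vol(S),\vol(\bar S))$. Recall that $h^2/2\le\nu_2\le2h$ \cite{Chung}.

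A \emph{network} is a graph $H$ on $p$ processors, and its degree is its maximum degree. A \emph{layout} of $G$ on $H$ is a disaggregation together with a map $\pi$ from copies to processors such that
\begin{itemize}
\item the ends of every edge of $G_D$ lie on equal or adjacent processors;
\item no processor holds more than $8m/p$ ports, which is four times the average.
\end{itemize}
There is no restriction on the number of copies, their degrees, or the internal weights. The letters $c,C,p_0,\Delta_0$ denote positive absolute constants, which we do not optimize, and $c$ and $C$ may change from line to line. We always assume
\begin{equation}\label{size}
p\ge p_0,\qquad m\ge p^3\max_v d_v .
\end{equation}

In the \emph{configuration model}, the degrees are prescribed and the ports are paired uniformly at random. The probability that $t$ given disjoint pairs all occur is
\begin{equation}\label{pairs}
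\frac1{(2m-1)(2m-3)\cdots(2m-2t+1)}\le\Big(\frac e{2m}\Big)^t,
\end{equation}
because the denominator consists of the $t$ largest factors of $(2m-1)!!\ge(2m/e)^m$.

If all degrees equal $d$, where $3\le d\le p$, then \eqref{size} gives $d\le n^{1/3}$ and $d^2\le m/(3p)$. By \cite{MW}, the graph is then simple with probability at least $e^{-d^2}$. Hence an event that fails with probability at most $2^{-m/p}$ in the configuration model also holds with high probability for a uniformly random simple $d$-regular graph. Here ``with high probability'' refers to $n\to\infty$.

We aim to show that a layout with a large spectral gap contains many short paths that close cycles, and that a random graph cannot supply them. Put $q=p^{1/20}$. A \emph{route} from $u$ to $u'$ is a sequence $(a_1,a_1',\dots,a_t,a_t')$ of distinct ports, with $t\ge1$, such that $v(a_1)=u$, $v(a_i')=v(a_{i+1})$, $v(a_t')=u'$, and
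\begin{equation}\label{route}
\prod_{i=1}^t 6\,d_{v(a_i)}d_{v(a_i')}\le q .
\end{equation}
A route visits at most $t+1\le q$ vertices. It is \emph{present} if every $a_i$ is paired with $a_i'$.

\begin{lemma}\label{lem:routes}
For all $u,u'$, the sum of $(e/2m)^t$ over the routes from $u$ to $u'$ is at most $q/(2m)$. For every pairing and every $u$, the sum of $d_{v(a_t')}$ over the present routes starting at $u$ is at most $q$.
\end{lemma}

\begin{proof}
By \eqref{route}, every route satisfies $d_{v(a_t')}\le q\,6^{-t}\prod_i d_{v(a_i)}^{-1}$. When we sum the right side over sequences of ports, the choice of each $a_i$ cancels the factor $d_{v(a_i)}^{-1}$. In a present route $a_i$ determines $a_i'$, so the second sum is at most $q\sum_{t\ge1}6^{-t}\le q$.

In a general route to $u'$, there are at most $2m$ choices for each of $a_1',\dots,a_{t-1}'$ and $d_{u'}$ choices for $a_t'$. There are therefore at most $q\,6^{-t}(2m)^{t-1}$ such routes from $u$. The first claim follows from $\sum_{t\ge1}(e/6)^t<1$.
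\end{proof}

Let $H$ be a network and $1\le\rho\le p$ an integer such that
\begin{equation}\label{growth}
\text{every ball of radius $\rho$ in $H$ contains at most $q$ processors.}
\end{equation}
A \emph{pattern} of size $k$ consists of routes $R_1,\dots,R_{3k}$, no two sharing a port, processors $x_1,\dots,x_{3k}$, and maps $\sigma,\sigma':\{k+1,\dots,3k\}\to\{1,\dots,3k\}$ with the following properties.
\begin{itemize}
\item[(a)] The routes $R_1,\dots,R_k$ have $t=1$.
\item[(b)] The indices can be ordered so that $\sigma(i)$ and $\sigma'(i)$ always precede $i$.
\item[(c)] For $i>k$, the route $R_i$ leads from a vertex of $R_{\sigma(i)}$ to a vertex of $R_{\sigma'(i)}$, and $x_i$ is within distance $2\rho$ of both $x_{\sigma(i)}$ and $x_{\sigma'(i)}$.
\item[(d)] No processor occurs more than $8m/p$ times among the $x_i$.
\end{itemize}
A pattern is present if all of its routes are present.

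\begin{lemma}\label{lem:patterns}
With probability at least $1-2^{-m/p}$ in the configuration model, no pattern of size $k\ge m/(3q^2)$ is present for any pair $(H,\rho)$ satisfying \eqref{growth}.
\end{lemma}

\begin{proof}
Fix $H$, $\rho$, and $k$. A ball of radius $2\rho$ has at most $q^2$ processors. There are at most $(3k)^{2k}$ choices for $\sigma$. By (b) and (c), there are then at most $p^kq^{4k}$ choices for the $x_i$. By (c) and (d), there are then at most $(8q^2m/p)^{2k}$ choices for $\sigma'$.

We choose the routes in an order given by (b), and weight each one by $(e/2m)^t$, in accordance with \eqref{pairs}. Each of $R_1,\dots,R_k$ contributes at most $(2m)^2e/(2m)=2em$. Every other route has at most $q^2$ choices for its end vertices, and so contributes at most $q^3/(2m)$ by Lemma~\ref{lem:routes}.

One present pattern yields $k!\,(2k)!$ distinct present patterns by renumbering. The probability that one exists is therefore at most
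\[
\frac{(3k)^{2k}}{k!\,(2k)!}\;p^kq^{4k}\Big(\frac{8q^2m}p\Big)^{2k}(2em)^k\Big(\frac{q^3}{2m}\Big)^{2k}
\le\Big(\frac{Cq^{14}m}{pk}\Big)^k\le\Big(\frac{3Cq^{16}}p\Big)^k\le2^{-k}.
\]
We sum over $k\ge m/(3q^2)$ and over the at most $2^{p^2}$ pairs $(H,\rho)$. Since $p^2\le m/p$ and $p\ge p_0$, the total is at most $2^{-m/p}$.
\end{proof}

Now consider a layout on $H$. We give the edges of $G_D$ the lengths
\[
\ell(e)=\frac1\rho\quad\text{if $e$ is internal},\qquad
\ell(e)=\frac1\rho+\frac{\log(6d_ud_v)}{\log q}\quad\text{if $e=uv$ is external}.
\]
Let $N_r(S)$ be the set of copies within distance $r$ of $S$ in the resulting metric. A path of length at most one has at most $\rho$ edges. Its external edges, if it has any, form a present route.

\begin{lemma}\label{lem:separate}
Suppose that no pattern of size $k\ge m/(3q^2)$ is present. Let $\mu$ be a probability measure on the copies with $\mu(V_v)\le qd_v/(2m)$ for all $v$. Then there are two sets, each of measure at least $1/10$, at distance greater than $\delta=1/40$.
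\end{lemma}

\begin{proof}
Suppose not. We then have two facts.
\begin{itemize}
\item[(F1)] If $\mu(S)\ge1/10$, then $\mu(N_\delta(S))>9/10$.
\item[(F2)] If a set of measure at least $3/10$ is partitioned into cells of measure at most $1/10$, then two different cells are within distance $\delta$.
\end{itemize}
For (F2), group the cells into two sets of measure at least $1/10$. Lemma~\ref{lem:routes} and \eqref{size} also give
\begin{equation}\label{ball}
\mu(N_1(V_u))\le\frac{q(d_u+q)}{2m}\le\frac1{10}\qquad\text{for all }u\in V.
\end{equation}

Let $K(r)$ be the least size of a set $S$ of copies with $\mu(N_r(S))\ge1/2$. By \eqref{ball}, $K(r)\ge2$ for $r\le1$. Dividing an optimal set into five nearly equal parts and applying (F1) to the best part shows that $K(r+\delta)\le\lceil K(r)/5\rceil$. Thus $K(r)\ge5K(r+\delta)-4\ge3K(r+\delta)$ when $r+\delta\le1$, and
\begin{equation}\label{cover}
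K(1/10)\ge81K(1/5).
\end{equation}

We first choose the initial routes of a pattern. Let $U$ be the set of copies within distance $\delta$ of a copy of a different vertex. Applying (F2) to the cells $V_v\setminus U$ gives $\mu(U)>7/10$. Let $S$ attain $K(1/5)$, so that $\mu(N_{1/5}(S)\cap U)>1/5$. For each $s\in S$ whose ball of radius $1/5$ meets $U$, choose an external edge on a path of length at most $1/5+\delta$ from $s$. Let $F_0$ consist of the $k\le K(1/5)$ distinct edges chosen. The set $N_{2/5+\delta}(F_0)$ contains $N_{1/5}(S)\cap U$, so (F1) gives
\begin{equation}\label{seeds}
\mu(N_{9/20}(F_0))>9/10 .
\end{equation}
The chosen edges have length at most one, so their end vertices have degree at most $q$. By \eqref{ball} and \eqref{seeds}, $2kq^2/m>9/10$, and hence $k\ge m/(3q^2)$.

We now add $2k$ further paths, one at a time. Let $F\supseteq F_0$ be the union of the fewer than $3k$ paths obtained so far, each of length at most one. The vertices of such a path lie within distance $1/20$ of at most $21$ of them. Therefore $N_\delta(F)\subseteq N_{1/10}(S')$ for a set $S'$ with $|S'|\le63k$, and \eqref{cover} gives $\mu(N_\delta(F))<1/2$. By \eqref{seeds}, the set
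\[
Z=N_{9/20}(F)\setminus N_\delta(F)
\]
has measure greater than $2/5$. For each $z\in Z$, fix a nearest copy in $F$, and place $z$ in the cell of $u$ if that copy belongs to $V_u$. By \eqref{ball} and (F2), there are $z,z'\in Z$ in different cells at distance at most $\delta$.

A shortest path from $z$ to $z'$ avoids $F$. Extend it at both ends by shortest paths to the chosen nearest copies in $F$. The resulting walk has length at most $2\cdot9/20+\delta<1$, and each of its edges has an end outside $F$. It contains a path with the same ends that shares no edge with $F$. These ends are copies of different vertices, so the path contains an external edge. We add this path to $F$.

After $2k$ steps we have $3k$ edge-disjoint paths. Let $R_i$ be the route of the $i$th path and $x_i$ the processor of its first port. For $i>k$, let $\sigma(i)$ and $\sigma'(i)$ index earlier paths containing its two ends. Each path has at most $\rho$ edges, which gives (c), and the bound on ports per processor gives (d). We have found a present pattern of size $k\ge m/(3q^2)$, a contradiction.
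\end{proof}

We pass from separated sets to eigenvalues by means of a distance function, as in \cite{AM}.

\begin{theorem}\label{thm:gap}
Let $G$ be drawn from the configuration model with any degrees satisfying \eqref{size}, and put $M_r=\frac1{2m}\sum_vd_v\log^r(3d_v)$. With probability at least $1-2^{-m/p}$, every layout of $G$ on every network satisfying \eqref{growth} has
\[
\nu_2(G_D)\le C\Big(\frac1{\rho^2}+\frac{M_2}{\log^2p}\Big),\qquad
h(G_D)\le C\Big(\frac1\rho+\frac{M_1}{\log p}\Big).
\]
In particular, every layout on a network of degree at most $\Delta$, where $\Delta\ge2$, has
\[
\nu_2(G_D)\le C\,\frac{\log^2\Delta+M_2}{\log^2p},\qquad
h(G_D)\le C\,\frac{\log\Delta+M_1}{\log p}.
\]
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:patterns}. Let $\mu(z)=\deg(z)/\vol(G_D)$, and note that $\vol(G_D)\ge2m$. If $\mu(V_v)>qd_v/(2m)$ for some $v$, then both $V_v$ and its complement have volume at least $qd_v$, while the weight between them is at most $d_v$. In this case $\nu_2(G_D)\le2h(G_D)\le2/q$, which implies the claim.

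Otherwise, let $S$ and $S'$ be the sets of Lemma~\ref{lem:separate}, and put $f=\min(\dist(\cdot,S),\delta)$. The variance of $f$ under $\mu$ is at least $\delta^2/100$, and $f$ changes by at most $\ell(e)$ along an edge $e$. Writing $\omega_e$ for the weights, we obtain
\[
\nu_2(G_D)\le\frac{100}{\delta^2}\,\frac{\sum_e\omega_e\ell(e)^2}{\vol(G_D)},\qquad
h(G_D)\le\frac{10}\delta\,\frac{\sum_e\omega_e\ell(e)}{\vol(G_D)}.
\]
The second inequality follows by averaging over the cuts $\{f\le t\}$ with $0\le t<\delta$, all of which separate $S$ from $S'$. The first two bounds now follow from $\log(6d_ud_v)\le\log(3d_u)+\log(3d_v)$.

For a network of degree at most $\Delta$, take $\rho=\lfloor\log q/\log(\Delta+1)\rfloor$. If this number is zero, the stated bounds follow from $\nu_2\le2$ and $h\le1$.
\end{proof}

\section{Internal Weights Needed for Preconditioning}

Let $P$ be the prolongation that gives every copy the value of its vertex, and let $\Pi$ average a vector over each $V_v$. Following \cite{HUZ}, let $D_s$ be diagonal with entry $|V_v|^{-1/2}$ on $V_v$, and put $\widetilde A_D=D_s^{-1}A_DD_s^{-1}$. We write $\|x\|_A^2=\langle Ax,x\rangle$ and list eigenvalues $\lambda_i$ in increasing order. For all $x$,
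\begin{equation}\label{split}
\|D_sx\|^2=\|\Pi x\|^2+\|D_s(x-P\Pi x)\|^2 .
\end{equation}
We consider two accuracy requirements:
\begin{align}
\|\Pi x\|_A^2&\le(1+\epsilon)\|x\|_{A_D}^2&&\text{for all }x,\label{stab}\\
\lambda_i(A)&\le(1+\epsilon)\lambda_i(\widetilde A_D)&&\text{for all }i\le n.\label{eig}
\end{align}
After the substitution $\widetilde v=D_sx$, inequality \eqref{stab} is the estimate from which \cite{HUZ} derives its preconditioner. Inequality \eqref{eig} complements the interlacing bound $\lambda_i(\widetilde A_D)\le\lambda_i(A)$ proved there. Since $\lambda_i(A_D)\le\lambda_i(\widetilde A_D)$, it is also necessary for the same accuracy with the unscaled operator.

In this section $G$ is $d$-regular with $d\ge3$, and the network has degree at most $\Delta$, where $\Delta\ge3$. Put
\[
L=\log_\Delta(p/d^2),\qquad \Lambda=\lceil\log_\Delta p\rceil .
\]
We measure the distance between two ports by the distance between their processors in $H$, truncated at $\Lambda$. For each vertex, take a minimum spanning tree on its $d$ ports. Let $T$ be the total length of these $n$ trees.

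\begin{lemma}\label{lem:trees}
If $L\ge36$, then with probability at least $1-2^{-m/p}$ in the configuration model, every layout on every network of degree at most $\Delta$ has $T>mL/12$.
\end{lemma}

\begin{proof}
Fix $H$ and put $T_0=mL/12$. A placement of the ports with $T\le T_0$ is determined by a tree on the ports of each vertex, the processor of the first port of each vertex, the lengths of the tree edges, and the displacements along these edges. There are at most $2^{T_0+2m}$ lists of lengths, and an edge of length $j$ allows at most $\Delta^j$ displacements. By Cayley's formula, the number of such placements is at most
\[
p^nd^{(d-2)n}\,4^m(2\Delta)^{T_0}=(p/d^2)^n(4d^2)^m(2\Delta)^{T_0}.
\]

If each processor holds at most $8m/p$ ports, then at most $(8(\Delta+1)m/p)^m$ pairings join only ports on equal or adjacent processors. By \eqref{pairs} and $n\le2m/3$, the probability that some placement belongs to a layout is at most
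\[
(p/d^2)^{n-m}(2\Delta)^{T_0}\big(16e(\Delta+1)\big)^m\le\Delta^{-mL/3+mL/6+5m}\le3^{-m}.
\]
A union bound over at most $2^{p^2}$ networks finishes the proof.
\end{proof}

Next we show that accuracy makes long trees expensive. For a function $y$ on $V_u$, let $\E_u(y)$ be its energy on the internal edges, and write $y(a)$ for its value at the copy to which the port $a$ is attached. Define
\[
B_u(y)=\sum_{v(a)=u}y(a)^2,\qquad Q_u(y)=2B_u(y)+\E_u(y).
\]
The form $Q_u$ is positive definite. For a port $a$ of $u$, let $g_a$ be the maximum of $y(a)^2/Q_u(y)$ over nonzero $y$ whose values at the ports of $u$ sum to zero. We set $g_a=0$ if there is no such $y$.

\begin{lemma}\label{lem:trace}
If $G$ is simple and either \eqref{stab} or \eqref{eig} holds, then $\sum_ag_a\le2\epsilon m$.
\end{lemma}

\begin{proof}
Let $e_v$ be the coordinate vectors. We claim that any vectors $y_v\in\ker\Pi$ satisfy
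\begin{equation}\label{trace}
\sum_v\|Pe_v+y_v\|_{A_D}^2\ge\frac{\operatorname{tr}A}{1+\epsilon}\ge2m(1-\epsilon).
\end{equation}
Under \eqref{stab}, the first inequality holds term by term. Under \eqref{eig}, let $X$ have columns $D_s(Pe_v+y_v)$. By \eqref{split}, $X^TX\succeq I$. The polar decomposition and Ky Fan's principle then give $\operatorname{tr}(X^T\widetilde A_DX)\ge\sum_{i\le n}\lambda_i(\widetilde A_D)$, which proves \eqref{trace}.

Define $g_a'$ in the same way as $g_a$, but over functions that sum to zero on the copies of $u$. The sums of $g_a$ and of $g_a'$ over the ports of $u$ are the traces of $B_u$ relative to $Q_u$ on the two subspaces. Subtracting the mean over the copies is a linear bijection from the first subspace to the second. It preserves $\E_u$ and does not decrease $B_u$, so it does not decrease $B_u/Q_u$. By the min-max principle, $\sum_ag_a\le\sum_ag_a'$.

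For each port $a$ of $u$, scale a maximizer to obtain $y^a\in\ker\Pi$, supported on $V_u$, with $2y^a(a)-Q_u(y^a)=g_a'$. Let $I_v$ be the set of far ends of the edges at $v$, and put $y_v=\sum_{a\in I_v}y^a$. Since $G$ is simple, these ports belong to distinct vertices other than $v$. Using $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$ to bound the energy of $y_v$ on the external edges, we obtain
\[
\|Pe_v+y_v\|_{A_D}^2\le d-2\sum_{a\in I_v}y^a(a)+\sum_{a\in I_v}Q_{v(a)}(y^a)=d-\sum_{a\in I_v}g_a'.
\]
Summing over $v$ and applying \eqref{trace} gives $\sum_ag_a'\le2\epsilon m$.
\end{proof}

The next proof surrounds clusters of ports with disjoint regions, in the manner of the moat packings of \cite{JP}.

\begin{lemma}\label{lem:moats}
Under the assumptions of Lemma~\ref{lem:trace}, $T\le40\sqrt\epsilon\,\big(m\Lambda+\sqrt{mW}\big)$.
\end{lemma}

\begin{proof}
Run Kruskal's algorithm on the ports of each vertex $u$. At each merge, record the smaller cluster $S$, breaking ties arbitrarily, and the length $\ell_S$ of the new edge. Then $T=\sum_S\ell_S$ and $|S|\le d/2$. Every other port of $u$ has distance at least $\ell_S$ from $S$.

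Let $\mathcal S_j$ be the family of recorded sets, over all vertices, with $\ell_S>0$ and $2^j\le|S|<2^{j+1}$. Two recorded sets that meet are nested, and the larger is at least twice the size of the smaller. The members of $\mathcal S_j$ are therefore disjoint.

For a set $S\in\mathcal S_j$ of ports of $u$, define a function on $V_u$ by
\[
f_S(z)=\max\big(0,\;1-2\dist_H(\pi(z),\pi(S))/\ell_S\big).
\]
It equals one at the ports in $S$ and zero at the other ports. Two sets $S,S'\in\mathcal S_j$ of the same vertex have distance at least $\max(\ell_S,\ell_{S'})$, so these functions have disjoint supports. Let $W_S$ be the weight of the internal edges that meet the support of $f_S$. Then $\E_u(f_S)\le4W_S/\ell_S^2$ and $\sum_{S\in\mathcal S_j}W_S\le2W$.

Testing with $f_S-|S|/d$ gives $g_a\ge(8|S|+16W_S/\ell_S^2)^{-1}$ for $a\in S$. Lemma~\ref{lem:trace} now yields
\[
\sum_{S\in\mathcal S_j}\frac1{1+t_S}\le16\epsilon m,\qquad\text{where }t_S=\frac{2W_S}{2^j\ell_S^2}.
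\]
At most $\min(32\epsilon m,2m/2^j)\le8m\sqrt\epsilon\,2^{-j/2}$ of these sets have $t_S\le1$, and each has $\ell_S\le\Lambda$. The remaining sets satisfy $\sum\ell_S^2/W_S\le64\epsilon m\,2^{-j}$. By the Cauchy--Schwarz inequality, their lengths sum to at most $2^{-j/2}\sqrt{128\epsilon mW}$. Summing over $j\ge0$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:weight}
Let $d,\Delta\ge3$, assume \eqref{size}, and suppose that $L=\log_\Delta(p/d^2)\ge36$. With high probability, a uniformly random simple $d$-regular graph has the following property. For $0<\epsilon\le c\,(L/\log_\Delta p)^2$, every layout on a network of degree at most $\Delta$ that satisfies \eqref{stab} or \eqref{eig} has
\[
W\ge c\,\frac m\epsilon\,\log_\Delta^2\frac p{d^2}.
\]
\end{theorem}

\begin{proof}
For small $c$, the assumption on $\epsilon$ gives $40\sqrt\epsilon\,\Lambda\le L/24$. Lemmas~\ref{lem:trees} and~\ref{lem:moats} then give $40\sqrt{\epsilon mW}\ge mL/24$.
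\end{proof}

If $d\le p^{0.49}$, the restriction on $\epsilon$ only asks that it be below an absolute constant.

\section{Optimal Layouts}

We now construct layouts that match the preceding bounds. Fix graphs $X_k$ on $k$ vertices, for all $k\ge1$, with degrees at most $C$ and with algebraic connectivity at least $c$ when $k\ge2$ \cite{HLW}. The Cartesian products $X_k\,\square\,X_l$ have the same two properties. Any graph with these properties satisfies
\begin{equation}\label{poincare}
\sum_i|x_i-\bar x|^r\le C\sum_{ij\text{ an edge}}|x_i-x_j|^r\qquad(r=1,2),
\end{equation}
where $\bar x$ is the mean of $x$. The case $r=1$ follows by applying the case $r=2$ to the indicators of level sets. We also use the standard fact that $1/h$ (for $r=1$) and $1/\nu_2$ (for $r=2$) are the best constants $K$ in
\[
\min_\tau\sum_z\deg(z)|x_z-\tau|^r\le K\sum_{e=zz'}\omega_e|x_z-x_{z'}|^r .
\]

\begin{lemma}\label{lem:core}
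Let $X=X_k\,\square\,X_l$, and assign to its vertices numbers $\kappa_i\ge0$ with mean $\bar\kappa\le1$. There are edge weights $\omega_{ij}\ge1$, with sum at most $C\sum_i(1+\kappa_i^2)$, such that for all $x$,
\[
\sum_i(1+\kappa_i)(x_i-\bar x)^2\le C\sum_{ij}\omega_{ij}(x_i-x_j)^2.
\]
\end{lemma}

\begin{proof}
Let $\psi$ solve $A_X\psi=\kappa-\bar\kappa\mathbf 1$, where $A_X$ is the Laplacian of $X$, and put $\omega_{ij}=1+(\psi_i-\psi_j)^2$. The spectral gap gives $\sum_{ij}(\psi_i-\psi_j)^2\le C\|\kappa\|^2$. We may assume that $\bar x=0$. Then
\[
\sum_i(\kappa_i-\bar\kappa)x_i^2=\sum_{ij}(\psi_i-\psi_j)(x_i-x_j)(x_i+x_j)\le\sum_{ij}\omega_{ij}(x_i-x_j)^2+C\|x\|^2,
\]
and \eqref{poincare} bounds $\|x\|^2$.
\end{proof}

Our first construction combines two familiar devices: the two-dimensional distribution of a sparse matrix \cite{HLP,BDR}, and randomized routing \cite{VB}, here on a de Bruijn network. Write $L(r)=1+\log_\Delta\max(1,p/r^2)$.

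\begin{theorem}\label{thm:layout}
Let $\Delta\ge\Delta_0$, and let $G$ be any connected graph satisfying \eqref{size}. Let $d$ be its minimum degree if $G$ is simple, and let $d=1$ otherwise.
\begin{itemize}
\item[(i)] Let $L=L(d)$ and $0<\epsilon\le1$. There is a layout with $W\le CmL^2/\epsilon$ that satisfies \eqref{stab} and
\[
(1+\epsilon)\lambda_i(\widetilde A_D)\ge\min\big(\lambda_i(A),\,2d/\epsilon\big)\qquad\text{for all }i\le n.
\]
If $G$ is simple and regular, this layout satisfies \eqref{eig}.
\item[(ii)] Let $L=L(\max(1,d/\log n))$. There is a layout with $\nu_i(G_D)\ge c\,\nu_i(G)/L^2$ for all $i\le n$, and a layout with $h(G_D)\ge c\,h(G)/L$.
\end{itemize}
In each case the network has degree at most $\Delta$, every copy has at most $C$ neighbors, and every processor holds at most $CmL/p$ copies.
\end{theorem}

\begin{proof}
By leaving fewer than half of the processors idle, we may assume that $p$ is a power of two, provided that we place at most $4m/p$ ports on each processor. Let $b$ be the largest power of two not exceeding $\min(r,\sqrt p)$, where $r=d$ in (i) and $r=\max(1,d/\log n)$ in (ii).

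\emph{The network.} The processors are the triples $(i,j,y)$, where $i,j\in\{1,\dots,b\}$ and $y$ is a binary word of length $s=\log_2(p/b^2)$. Put $t=\lfloor\log_2\Delta\rfloor-3$. We join $(i,j,y)$ to
\begin{itemize}
\item $(j,i,y)$;
\item $(i,j',y)$, whenever $jj'$ is an edge of $X_b$;
\item $(i,j,y')$, whenever $y'$ arises from $y$ by deleting at most $t$ leading bits and appending equally many bits.
\end{itemize}
The degree is at most $C+2^{t+2}\le\Delta$. For the rest of the proof, let $L=1+\lceil s/t\rceil$, which changes $L$ by at most a constant factor. Sliding a window of length $s$ along a concatenation $yy'$ leads from any $y$ to any $y'$ in exactly $L$ steps, where a step may stay in place.

\emph{The local graphs.} Give each vertex $u$ an independent uniform label $(i_u,y_u)$. Its \emph{core} is $X_b\,\square\,X_{n_u}$, where $n_u=\lceil d_u/b\rceil$. The core has between $d_u$ and $2d_u$ vertices. Those with first coordinate $j$ are placed on $(i_u,j,y_u)$.

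Each port is attached to the last vertex of its own \emph{wire}, a path with $L$ internal edges. Orient the edges of $G$ arbitrarily. For an edge $u\to v$, the wire of $u$ follows the sliding window from $(i_u,i_v,y_u)$ to $(i_u,i_v,y_v)$. The wire of $v$ stays on $(i_v,i_u,y_v)$. The external edge then joins equal or adjacent processors.

The wires of $u$ that start on $(i_u,j,y_u)$ are divided as evenly as possible among the $n_u$ core vertices there. If a core vertex $z$ receives $\kappa_z$ wires, we join $z$ and their first vertices by a path with $\kappa_z$ edges that starts at $z$. We call this path the \emph{chain} of $z$. Every copy now has at most $C$ neighbors.

\emph{The choice of labels.} Fix a processor, and let $Z_e\in[0,2]$ count the ports of an edge $e$ on it. Every wire vertex is uniformly distributed over the processors. For a loop this holds because $b=1$ and the windows are cyclic shifts of $y_u$. Thus $\mathbb EZ_e=2/p$. Variables of disjoint edges are independent, so $\operatorname{Var}(\sum_eZ_e)\le8m\max_vd_v/p$. By Chebyshev's inequality and \eqref{size}, the processor holds more than $4m/p$ ports with probability at most $2/p^2$.

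The same argument applies to the number of wire vertices divided by $L+1$. The number of core vertices on the processor has mean at most $4m/p$ and variance at most $4m\max_vd_v/p$. Hence all the load bounds hold with probability at least $1-C/p$.

If $b=1$, then $\kappa_z=1$ for all $z$. Otherwise $G$ is simple, and $\kappa_z\le\lceil Y/n_u\rceil$ for a binomial variable $Y$ with mean $d_u/b\le n_u$. Therefore $\mathbb E\kappa_z^3\le C$, and $\sum_z\kappa_z^3\le Cm$ with probability at least $1/2$. In case (ii) with $b>1$, we have $n_u\ge\log n$, so $\Pr(Y\ge8n_u)\le2^{-8n_u}\le n^{-5}$. There are at most $n^2$ such variables. We can thus fix labels for which the load bounds hold, $\sum_z\kappa_z^3\le Cm$, and, in case (ii), every $\kappa_z\le8$.

\emph{Proof of (i).} Give weight $L$ to the wire edges, weight $\kappa_z^2$ to the edges of the chain of $z$, and the weights of Lemma~\ref{lem:core} to the cores. The total is at most $CmL^2$. Let $\xi_u$ be the mean of $x$ on the core of $u$. If $w$ lies on a wire assigned to $z$, the Cauchy--Schwarz inequality gives
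\[
(x_w-\xi_u)^2\le3\big(\E_{\rm wire}+\E_{\rm chain}/\kappa_z+(x_z-\xi_u)^2\big),
\]
where the first two terms are the energies of $x$ on that wire and that chain. Summing and applying Lemma~\ref{lem:core}, we find
\begin{equation}\label{local}
\sum_{z\text{ in the core of }u}(x_z-\xi_u)^2+\sum_{\text{wires of }u}\ \max_{w\text{ on the wire}}(x_w-\xi_u)^2\le C\,\E_u(x).
\end{equation}

Since $|V_u|\ge(L+1)d_u$, it follows that $\frac{d_u}{|V_u|}\sum_{z\in V_u}(x_z-\xi_u)^2\le C\E_u(x)$. In particular, $d_u((\Pi x)_u-\xi_u)^2\le C\E_u(x)$. For $\eta=x-P\Pi x$ and an absolute constant $C_1$, we therefore have
\[
\sum_a\eta(a)^2+d\,\|D_s\eta\|^2\le C_1\sum_u\E_u(x).
\]
An edge $uv$ with ports $a,a'$ satisfies
\[
\big((\Pi x)_u-(\Pi x)_v\big)^2\le(1+\epsilon)\big(x(a)-x(a')\big)^2+\frac4\epsilon\big(\eta(a)^2+\eta(a')^2\big).
\]
After multiplying all internal weights by $4C_1/\epsilon$, we obtain
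\[
\|\Pi x\|_A^2+\frac{2d}\epsilon\|D_s\eta\|^2\le(1+\epsilon)\|x\|_{A_D}^2 .
\]
This proves \eqref{stab}. By \eqref{split}, the left side, as a form in $D_sx$, is orthogonally equivalent to $A\oplus(2d/\epsilon)I$. The eigenvalue bound follows. For a simple regular graph, $\lambda_n(A)\le2d$, which gives \eqref{eig}.

\emph{Proof of (ii).} Give weight $L$ to the wire edges and weight one to all other edges. Since $\kappa_z\le8$, inequality \eqref{local} still holds. It gives the first two of the estimates
\[
\|\xi\|_A^2\le C\|x\|_{A_D}^2,\qquad
\sum_{z\in V_u}\deg(z)(x_z-\xi_u)^2\le CL^2\E_u(x),\qquad
\vol(V_u)\le CL^2d_u ,
\]
and the third is immediate. Let $2\le i\le n$, and require $\xi$ to be orthogonal, in the degree inner product, to the first $i-1$ normalized Laplacian eigenvectors of $G$. These are $i-1$ linear conditions on $x$. Under them,
\[
\sum_z\deg(z)x_z^2\le CL^2\Big(\|x\|_{A_D}^2+\sum_ud_u\xi_u^2\Big)\le\frac{CL^2}{\nu_i(G)}\|x\|_{A_D}^2 .
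\]
The min-max principle gives the bound on $\nu_i(G_D)$.

For the Cheeger constant, give all edges weight one, and let $\mathcal V(x)$ be the sum of $|x_z-x_{z'}|$ over the edges of $G_D$. The triangle inequality and \eqref{poincare} with $r=1$ give
\[
\sum_{uv\in E}|\xi_u-\xi_v|\le C\mathcal V(x),\qquad
\sum_u\sum_{z\in V_u}\deg(z)|x_z-\xi_u|\le CL\,\mathcal V(x).
\]
Since now $\vol(V_u)\le CLd_u$, we conclude that $\min_\tau\sum_z\deg(z)|x_z-\tau|\le CL\,\mathcal V(x)/h(G)$.
\end{proof}

For regular graphs, Theorem~\ref{thm:gap} depends on $d$ and $\Delta$ in the same way. To show that this is no artifact of the proof, we use paths of $G$ itself in place of wires. The next lemma is a version of known routing results for expanders \cite{AC}. We include a proof by hypergraph matching, an approach also taken in \cite{BHHS}.

\begin{lemma}\label{lem:paths}
Let $G$ be a simple $d$-regular graph, with $d\ge C$, whose adjacency eigenvalues other than the largest are at most $d^{2/3}$ in absolute value. Put $t=2\lceil3\log_dn\rceil$. Any list of pairs of distinct vertices, in which each vertex occurs at most $d/(400t)$ times, can be joined by edge-disjoint paths with at most $t$ edges each.
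\end{lemma}

\begin{proof}
Haxell's theorem \cite{Haxell} concerns finitely many families of sets of size at most $t$. They have pairwise disjoint representatives if, for every nonempty collection $J$ of the families and every set $Z$ with $|Z|\le(2t-1)(|J|-1)$, some family in $J$ has a member disjoint from $Z$. So let $J$ be a nonempty sublist of the pairs, and let $Z\subseteq E$ satisfy $|Z|<2t|J|\le nd/400$.

Delete $Z$, and then repeatedly delete vertices of degree less than $4d/5$. At every stage, the set $R$ of deleted vertices satisfies $d|R|/5\le2|Z|+e(R)$, where $e(R)$ counts the edges inside $R$. The expander mixing lemma \cite{HLW} states that $e(S,S')\le d|S||S'|/n+d^{2/3}\sqrt{|S||S'|}$. It gives $e(R)\le d|R|/10$ as long as $|R|\le n/10$. The process therefore stops with $|R|\le20|Z|/d\le n/20$.

In the remaining graph, let $S'$ be the neighborhood of a set $S$. Since $e(S,S')\ge4d|S|/5$, either $|S'|>n/2$ or $|S'|\ge0.09\,d^{2/3}|S|\ge d^{1/3}|S|$. The remaining graph thus has diameter at most $t$. Finally, $J$ contains at least $200t|J|/d>|R|$ vertex-disjoint pairs. One of them avoids $R$, and so it is joined by a path with at most $t$ edges that avoids $Z$.
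\end{proof}

\begin{theorem}\label{thm:own}
Let $G$ satisfy \eqref{size} and the assumptions of Lemma~\ref{lem:paths}, with $d\ge\log^2n$. Then $G$ has a layout on a network of degree at most $\Delta_0$ in which every copy has at most $C$ neighbors and
\[
\nu_2(G_D)\ge c\,(\log_dn)^{-2},\qquad h(G_D)\ge c\,(\log_dn)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $H=X_p$. Form a graph $X$ on $V$ from $X_p\,\square\,X_{\lfloor n/p\rfloor}$ by attaching the remaining vertices as leaves, at most one over each vertex of $X_p$. The graph $X$ has maximum degree $\Delta_X\le C$ and algebraic connectivity at least $c$. Projection to $X_p$ gives each $u\in V$ a home processor, and neighbors in $X$ have equal or adjacent homes. By Lemma~\ref{lem:paths}, we can join the ends of every edge of $X$ by $k=\lfloor d/(400\Delta_Xt)\rfloor\ge1$ paths of $G$, all edge-disjoint and each with at most $t$ edges.

On the home processor of $u$, place a core $X_d$ with one vertex for each port of $u$. A chosen path from $u$ to $v$ is attached to the cores at its two ends. Each of its interior vertices is represented by a new copy on the home processor of $u$. Orient the unused edges arbitrarily. An unused edge $u\to v$ joins the core of $u$ to a new copy of $v$ on the home processor of $u$. In both cases we say that $u$ \emph{owns} the new copies. A processor holds at most $3d(n/p+1)\le8m/p$ ports.

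It remains to connect the local graphs. Join each new copy $z_0$ of a vertex $v$ to the core vertex of $v$ reserved for one of its ports. We use a path $z_0,z_1,\dots$ of copies of $v$ that follows the network, and give $z_{i-1}z_i$ the weight $4^{-i}$. The interior vertices of this path have the same owner as $z_0$. All other edges have weight one. We have the Hardy inequality
\begin{equation}\label{hardy}
\sum_i4^{-i}|x_{z_i}-x_{z_0}|^r\le4\sum_i4^{-i}|x_{z_i}-x_{z_{i-1}}|^r\qquad(r=1,2).
\end{equation}
For $r=1$ it follows from the triangle inequality. For $r=2$ it follows from $(x_{z_i}-x_{z_0})^2\le2^{i+1}\sum_{j\le i}2^{-j}(x_{z_j}-x_{z_{j-1}})^2$.

Let $r\in\{1,2\}$, let $\mathcal V_r=\sum_{e=zz'}\omega_e|x_z-x_{z'}|^r$, and let $\xi_u$ be the mean of $x$ on the core of $u$. Let $O_u$ consist of that core and the copies owned by $u$, so that $\vol(O_u)\le Cd$. Each core vertex meets at most one external edge. Using \eqref{poincare} on the cores, H\"older's inequality along the chosen paths, and \eqref{hardy}, we obtain
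\[
k\sum_{uv\in E(X)}|\xi_u-\xi_v|^r\le Ct^{r-1}\mathcal V_r,\qquad
\sum_u\sum_{z\in O_u}\deg(z)|x_z-\xi_u|^r\le Ct^r\mathcal V_r .
\]
Since $d/k\le Ct$, the first estimate and \eqref{poincare} on $X$ give $d\sum_u|\xi_u-\bar\xi|^r\le Ct^r\mathcal V_r$. Hence $\sum_z\deg(z)|x_z-\bar\xi|^r\le Ct^r\mathcal V_r$, which proves both bounds.
\end{proof}

We can now combine the two directions. Over all layouts of $G$ on networks with $p$ processors and degree at most $\Delta$, let $\nu^*$ and $h^*$ be the suprema of $\nu_2(G_D)$ and $h(G_D)$. Let $W^*(\epsilon)$ be the infimum of $W$ over those layouts that satisfy \eqref{stab}.

\begin{corollary}\label{cor:main}
Assume \eqref{size} and $\Delta_0\le\Delta\le p$. The following hold with high probability, with implied constants depending only on the fixed numbers $\gamma$ and $K$.
\begin{itemize}
\item[(i)] Let $G$ be drawn from the configuration model with minimum degree at least three. Suppose that, for every $k\ge1$, at most $Knk^{1-\gamma}$ vertices have degree at least $k$, where $\gamma>2$. Then $\nu_2(G)$ and $h(G)$ are $\Theta(1)$, whereas
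\[
\nu^*=\Theta\big((\log_\Delta p)^{-2}\big),\qquad h^*=\Theta\big((\log_\Delta p)^{-1}\big).
\]
\item[(ii)] Let $G$ be a uniformly random simple $d$-regular graph with $\log^2n\le d\le p$ and $n\le p^K$. Then
\[
\nu^*=\Theta\big((\log_{d\Delta}p)^{-2}\big),\qquad h^*=\Theta\big((\log_{d\Delta}p)^{-1}\big).
\]
\item[(iii)] For $G$ and $\epsilon$ as in Theorem~\ref{thm:weight},
\[
W^*(\epsilon)=\Theta\big(\epsilon^{-1}m\log_\Delta^2(p/d^2)\big).
\]
The same holds with \eqref{eig} in place of \eqref{stab}.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), the tail bound gives $m=O(n)$ and $M_1,M_2=O(1)$. A configuration model with $m=O(n)$ and minimum degree at least three has $h(G)=\Omega(1)$ with high probability \cite{GMS}. Now apply Theorems~\ref{thm:gap} and~\ref{thm:layout}(ii).

In (ii), we have $M_r=\log^r(3d)$. Since $d=o(\sqrt n)$, the nontrivial adjacency eigenvalues are $O(\sqrt d)$ in absolute value with high probability \cite{BFSU}. Apply Theorem~\ref{thm:gap} and the better of Theorems~\ref{thm:layout}(ii) and~\ref{thm:own}.

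Part (iii) follows from Theorems~\ref{thm:weight} and~\ref{thm:layout}(i).
\end{proof}

\begin{remark}
The lower bounds use the assumption that each edge of $G$ is kept once. They do not cover schemes that divide its weight among many pairs of copies. We also do not determine the worst case of $\nu^*/\nu_2(G)$ over all $d$-regular graphs when $d$ grows but stays well below $\sqrt p$.
\end{remark}

The usual iteration bounds for Krylov methods with diagonal scaling are proportional to $\nu_2^{-1/2}$. For the power law graphs of Corollary~\ref{cor:main}(i), passing to any layout multiplies these bounds by $\Omega(\log_\Delta p)$. This is the order of the number of steps needed to forward a message across a de Bruijn network of degree $\Delta$, and no choice of local graphs or internal weights avoids it.

\begin{thebibliography}{99}

\bibitem{AC} N. Alon and M. Capalbo. Finding disjoint paths in expanders deterministically and online. In \emph{Proc. 48th FOCS}, 2007.

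\bibitem{AM} N. Alon and V. D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{J. Combin. Theory Ser. B}, 38, 1985.

\bibitem{ADTT} D. J. Altschuler, P. Dodos, K. Tikhomirov, and K. Tyros. Discrete Poincar\'e inequalities and universal approximators for random graphs. arXiv:2506.17433.

\bibitem{BDR} E. G. Boman, K. D. Devine, and S. Rajamanickam. Scalable matrix computations on large scale-free graphs using 2D graph partitioning. In \emph{Proc. SC13}, 2013.

\bibitem{BFSU} A. Z. Broder, A. M. Frieze, S. Suen, and E. Upfal. Optimal construction of edge-disjoint paths in random graphs. \emph{SIAM J. Comput.}, 28, 1998.

\bibitem{BHHS} M. Buci\'c, Z. He, S.-E. Huang, and T. Saranurak. Disjoint paths in expanders in deterministic almost-linear time via hypergraph perfect matching. Preprint, 2025.

\bibitem{Chung} F. R. K. Chung. \emph{Spectral Graph Theory}. American Mathematical Society, 1997.

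\bibitem{DR} I. Dumitriu and M. Radcliffe. On expansion of $G_{n,d}$ with respect to $G_{m,d}$. arXiv:1506.02614.

\bibitem{GMS} C. Gkantsidis, M. Mihail, and A. Saberi. Conductance and congestion in power law graphs. In \emph{Proc. ACM SIGMETRICS}, 2003.

\bibitem{Haxell} P. E. Haxell. A condition for matchability in hypergraphs. \emph{Graphs Combin.}, 11, 1995.

\bibitem{HLP} B. Hendrickson, R. Leland, and S. Plimpton. An efficient parallel algorithm for matrix-vector multiplication. \emph{Int. J. High Speed Comput.}, 7, 1995.

\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43, 2006.

\bibitem{HUZ} X. Hu, J. C. Urschel, and L. T. Zikatanov. On the approximation of Laplacian eigenvalues in graph disaggregation. arXiv:1605.00698.

\bibitem{JP} M. J\"unger and W. R. Pulleyblank. New primal and dual matching heuristics. \emph{Algorithmica}, 13, 1995.

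\bibitem{KV} V. Kuhlemann and P. S. Vassilevski. Improving the communication pattern in matrix-vector operations for large scale-free graphs by disaggregation. \emph{SIAM J. Sci. Comput.}, 35, 2013.

\bibitem{LPS} Y. T. Lee, R. Peng, and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204.

\bibitem{LV} J. Li and T. Vaughn. Deterministic spectral sparsification in almost-linear time for dense graphs. arXiv:2608.13910.

\bibitem{MW} B. D. McKay and N. C. Wormald. Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. \emph{Combinatorica}, 11, 1991.

\bibitem{MN} M. Mendel and A. Naor. Expanders with respect to Hadamard spaces and random graphs. \emph{Duke Math. J.}, 164, 2015.

\bibitem{MadH} F. Meyer auf der Heide. Efficiency of universal parallel computers. \emph{Acta Inform.}, 19, 1983.

\bibitem{RVW} O. Reingold, S. Vadhan, and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. \emph{Ann. of Math.}, 155, 2002.

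\bibitem{VB} L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In \emph{Proc. 13th STOC}, 1981.

\end{thebibliography}
\end{document}
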